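# Evaluating and Optimizing Network-Targeted Interventions under Latent Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mean outcome that a treatment allocation would produce in an observed social network, when unobserved traits affect ties, treatments and outcomes. Cristali and Veitch identify this quantity in the large-network limit, given node embeddings that screen the outcomes off from the ties. We remove that hypothesis for sparse latent-variable networks with an arbitrary bounded link kernel. We also let the allocation be *any* function of the observed network and treatments, with no locality, stability or convergence condition. Its realized value can be estimated from one network with error $O(1/\log n)$, uniformly over the model, without smoothness, rank or completeness assumptions. If the network model has moderate complexity, as block models do, one estimator serves all allocation rules. The best allocation can then be learned with vanishing regret, with no restriction on the policy class.

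## 1 Introduction

Estimates of peer influence are often wanted in order to decide whom to treat, and that decision usually depends on the network.

**Example.** A health agency observes a friendship network, early vaccination decisions $T_i$, and later outcomes $Y_i$. It has doses for a tenth of the population. It could give them to the nodes of highest eigenvector centrality, to a detected community, or to the output of a seed-selection algorithm. Unrecorded traits $C_i$ affect the ties, the early decisions and the outcomes. What would each proposal achieve, and which allocation is best?

Homophily enters this problem twice. It correlates a person's traits with the treatments of her friends [ST11]. It also correlates those traits with the proposed allocation, which is computed from the ties. This second dependence need not be local: an allocation can use every edge, and can change completely when one edge is added.

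The main result of Cristali and Veitch [CV22, Theorem 4] is that a regression adjustment converges to the limiting value of an allocation. It assumes a proxy $\lambda_i$ for each node that is a function of $C_i$, satisfies positivity, and makes $Y_i$ independent of the ties given the exposure. At bounded average degree such proxies cannot in general be learned. For instance, a positive fraction of the nodes have no ties at all.

We proceed in three steps.

1. We take as estimand the realized value of an arbitrary network-dependent allocation. This is the full-information estimand of [CV22], and it need not have a limit.
2. We estimate it, at a uniform rate, without assuming that any proxy is available (Theorem 3).
3. We pass from evaluating allocations to optimizing over all of them (Theorem 5).

In exchange, we assume that ties are independent given the traits, with probabilities of order $1/n$. The theorem of [CV22] allows other sparse networks once proxies are supplied.

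## 2 Setup

Fix $L\ge1$ and $\eta\in(0,1/2]$, and let $n\ge L$. A *model* $\theta=(\nu,W,\pi,f)$ generates data by

$$
\begin{aligned}
C_i&\sim\nu,\\
A_{ij}=A_{ji}&\sim\operatorname{Bern}(W(C_i,C_j)/n)\qquad(i<j),\\
T_i&\sim\operatorname{Bern}(\pi(C_i)),\\
Y_i(d,k)&=f(d,k,C_i,\varepsilon_i).
\end{aligned}\tag{2.1}
$$

The traits are i.i.d., and all other draws are independent given the traits. The $\varepsilon_i$ are i.i.d. exogenous noise. Let $G$ be the resulting graph and $d_i$ the degree of $i$. For $t\in\{0,1\}^n$ put $k_i(t)=\sum_jA_{ij}t_j$. We observe $O=(G,T)$ and $Y_i=Y_i(d_i,k_i(T))$. This covers every symmetric summary of the neighbors' treatments, including the average and the logical OR, and the summary need not be known.

We assume the following throughout.

- The law $\nu$ lives on a standard Borel space, and $W$ is symmetric and measurable with $0\le W\le L$.
- The propensity satisfies $\eta\le\pi\le1-\eta$.
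- Given $C_i=c$, the variable $Y_i(d,k)$ has mean $\mu_{d,k}(c)\in[-1,1]$ and variance at most $1$.

All parts of $\theta$ are unknown and may depend on $n$. The letter $K$, and constants in $O(\cdot)$, depend only on $L$ and $\eta$ and may change between occurrences.

## 3 Formalizing the value of an allocation

The two estimands of [CV22] are

$$
\psi^{\rm full}_t=\frac1n\sum_i\mu_{d_i,k_i(t)}(C_i),\qquad \psi_t=\mathbb E[\psi_t^{\rm full}\mid G].
$$

They are close when $t$ is fixed in advance. Appendix A proves the following.

**Proposition 1** (Fixed allocations). *For deterministic $t$, $\mathbb E(\psi_t^{\rm full}-\psi_t)^2\le K/n$.*

**Definition 1.** *A* rule *is any map $\tau$ from values of $O$ to $\{0,1\}^n$. Its* realized value *is $\psi^{\rm full}_\tau:=\psi^{\rm full}_{\tau(O)}$.*

The realized value need not concentrate. Consider, for example, treating everyone if the number of edges is even and no one otherwise. We therefore estimate the random variable itself. Rules cannot also be allowed to read the outcomes.

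**Proposition 2** (Outcome-dependent allocations). *There is an allocation computed from $(O,Y)$ whose realized value cannot be consistently estimated.*

*Proof.* Take $W\equiv1$, $\pi\equiv1/2$ and fair signs $C_i$, and let outcomes vanish unless $d=1$. Set $Y_i(1,k)=C_i$ in one model and $Y_i(1,k)=(-1)^kC_i$ in another. Both give the same law to $(O,Y)$. Starting from $T$, flip the treatment of the partner of each node that has $Y_i=-1$ and lies in a two-node component. The realized value is the sample mean $\bar Y$ in the first model and $\bar Y+e^{-2}+o_P(1)$ in the second. □

## 4 Causal inference for arbitrary allocation rules

**Definition 2.** *A* weighting estimator of order $m$ *has the form*

$$
\hat\psi_t=\frac1n\sum_{i=1}^n\hat\mu_i(k_i(t)),\qquad \hat\mu_i(k)=\sum_{h=1}^m\gamma_{ihk}(O)\,Y_h .
$$

*A class $\mathcal N$ of network models $(\nu,W,\pi)$ is* moderate *if the corresponding laws of $O$ can be covered by $\exp(n^{1/8})$ total variation balls of radius $n^{-2}$.*

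Rounding parameters to precision $n^{-5}$ shows that, for large $n$, the block models with at most $n^{1/20}$ blocks form a moderate class. So does any family with a fixed number of bounded parameters on which $\nu$ (in total variation) and $W,\pi$ (in supremum norm) depend in a Lipschitz way. Communities need not be detectable.

**Theorem 3** (Evaluation of arbitrary rules). *Let $2\le m\le n^{1/8}$. Let $\mathcal P$ be either of the following sets of pairs $(\theta,\tau)$:*

*(a) $\theta$ is any model, and $\tau$ belongs to a given family of at most $\exp(n^{1/8})$ rules;*

*(b) $\theta$ has its network part in a given moderate class and any outcome equation, and $\tau$ is any rule.*

*Then there is a weighting estimator of order $m$ with*

$$
\sup_{(\theta,\tau)\in\mathcal P}\ \mathbb E_\theta\big(\hat\psi_{\tau(O)}-\psi^{\rm full}_\tau\big)^2\le\frac{K}{\log^2m}.
$$

Appendix B gives the proof. Taking one rule and $m=\lfloor n^{1/8}\rfloor$ in (a), and using Proposition 1, gives our counterpart of [CV22, Theorem 4].

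**Corollary 4** (Estimation without proxies). *The realized value of any rule can be estimated with root mean squared error at most $K/\log n$, uniformly over all models. For deterministic $t$ the same holds for $\psi_t$.*

In (b) the rule may depend on the true model. We can therefore compete with a planner who knows $\theta$. Let $\mathcal A(O)\subseteq\{0,1\}^n$ be any nonempty set of feasible allocations, such as those meeting a budget.

**Theorem 5** (Learning the best allocation). *For large $n$ and every moderate class $\mathcal N$, there is an allocation $\hat t(O,Y)\in\mathcal A(O)$ such that every $\theta$ with network part in $\mathcal N$ satisfies*

$$
\mathbb E_\theta\,\psi^{\rm full}_{\hat t}\ \ge\ \mathbb E_\theta\max_{t\in\mathcal A(O)}\mathbb E_\theta[\psi_t^{\rm full}\mid O]-\frac{K}{\log\log\log n}.
$$

See Appendix C for the proof.

## 5 Estimation of the realized value

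We first construct weights for a given finitely supported prior $\Pi$ on pairs $(\theta,\tau)$. The minimax theorem then removes the prior. Set aside the *helper* nodes $H=\{1,\dots,m\}$ and a disjoint set $B$ of $m$ *target* nodes. Call the remaining set $I$.

**Step 1.** From the data on $I$, predict for each pair of nodes how likely it is to be the neighborhood of a new node. The leading eigenvectors of this matrix embed $I$. They do not recover the traits, but they capture nearly everything about the connection probabilities that a rule can detect.

**Step 2.** Use the helpers' ties to build linear maps on the embedding space. Suitable polynomials in these maps let treated nodes, or untreated nodes, stand in for all nodes. Symmetry of $W$ and overlap make this possible without a completeness assumption.

**Step 3.** Apply these polynomials to the helpers' outcomes, divide by the predicted neighborhood probabilities, and evaluate at the targets' neighborhoods. Then average over $B$.

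### 5.1 Validity of the construction

Appendix D defines the steps exactly and proves the following. Here $\operatorname{MI}$ is mutual information under $\Pi$.

**Proposition 6** (Average risk). *Let $2\le m\le n^{1/8}$ and $\operatorname{MI}(\tau;O)\le3n^{1/8}$. There is a weighting estimator of order $m$ with $\mathbb E_\Pi(\hat\psi_{\tau(O)}-\psi_\tau^{\rm full})^2\le K/\log^2m$. Its weights are bounded in terms of $n,L,\eta$ alone.*

The main difficulty is that the rule sees the nodes that were set aside and may be arbitrarily sensitive to them. We show that the posterior is insensitive to those nodes, even when the rule is not.

## 6 Related work

**Adjusting for latent homophily.** The closest work is [CV22], whose structural model and estimands we use. McFowland and Shalizi [MS23], Chang and Paul [CP24], and Hayes and Levin [HL26] estimate linear peer effects after recovering latent positions. Auerbach [Aue22], Johnsson and Moon [JM21], and Zeleneev [Zel26] use network-based controls or distances. These recovery steps rely on growing degrees. Starck [Sta25] allows bounded degrees, but studies direct effects without interference, under homophily that sharpens as $n$ grows. Sánchez-Becerra [San22] and Liu [Liu26] work mainly with observed determinants of ties. Egami and Tchetgen Tchetgen [ETT24] assume valid negative controls, and Clark [Cla26] gives sensitivity bounds.

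**Targeting under interference.** Viviano [Viv25] and Ananth [Ana26] bound regret in terms of the complexity of a policy class, using quasi-experimental or pilot data. Their rates are much faster than ours. Theorem 5 instead allows latent confounding and an unrestricted policy class.

**Techniques.** Lemma 7 uses the idea of sample amplification [AGSV20]. Deducing small posterior covariances from small information gains, as in Lemma 8, follows the pinning argument of the cavity method [CKPZ18]. Lemma 9 uses a Nyström-type approximation [WS01]. The polynomial in Lemma 10 is a standard filter from inverse problems [EHN96], and it plays the role of a proximal bridge function [MGT18]. Choosing linear weights by minimax risk is classical [Don94].

## 7 Discussion

In sparse latent-variable networks, one can evaluate any network-based targeting rule without recovering the traits. Under a complexity bound on the network model alone, one can also target asymptotically as well as a planner who knows the model.

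These results concern what the data determine. The minimax weights solve a convex program of exponential size, and we give no efficient algorithm. We do not claim that the rates are optimal. We also do not know whether Theorem 5 holds for the class of all bounded kernels.

## A Proof of Proposition 1

Changing one edge changes $\psi_t^{\rm full}$ by at most $4/n$. The Efron–Stein inequality therefore gives $\operatorname{Var}(\psi_t^{\rm full}\mid C)\le8L/n$. If one $C_i$ is changed, the graphs can be coupled so that at most $L$ edges differ on average. Thus $\mathbb E[\psi_t^{\rm full}\mid C]$ changes by at most $(2+2L)/n$. A second application of Efron–Stein gives $\operatorname{Var}(\psi_t^{\rm full})\le K/n$, which implies the claim. □

## B Proof of Theorem 3

Let $\Pi$ be a finitely supported prior on $\mathcal P$. In case (a), $\operatorname{MI}(\tau;O)\le n^{1/8}$.

In case (b), assign each $\theta$ to a covering ball. Given $(\theta,\tau)$, couple $O$ with a draw $O^*$ from the center of that ball so that $\mathbb P(O\ne O^*)\le n^{-2}$. Since $O$ takes at most $2^{n^2}$ values, Fano's inequality bounds the entropy of $O$ given $O^*$ by $2\log2$. Hence

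$$\operatorname{MI}(\tau;O)\le\operatorname{MI}(\theta,\tau;O^*)+2\le3n^{1/8}.$$

Proposition 6 thus applies to every such $\Pi$, with weights $\gamma$ in one compact finite-dimensional cube. For each $(\theta,\tau)$ the risk is continuous and convex in $\gamma$. For any family of continuous convex functions on a compact convex set, the minimum of their supremum equals the supremum, over finite convex combinations, of the minimum [Fan53]. This proves the theorem. □

## C Proof of Theorem 5

Let $m=\lfloor(\log\log n)^{1/2}\rfloor$. Write the estimator of Theorem 3(b) as $v_t(O)\cdot(Y_1,\dots,Y_m)$. Put $\bar\psi_t=\mathbb E_\theta[\psi_t^{\rm full}\mid O]$ and $\bar y=\mathbb E_\theta[(Y_1,\dots,Y_m)\mid O]\in[-1,1]^m$. Then

$$
\mathbb E\max_t|v_t\cdot\bar y-\bar\psi_t|\le K/\log m,\qquad \mathbb E\max_t|v_t|\le K/\log m ,
$$

where $|v_t|$ is the Euclidean norm. For the first bound, apply Theorem 3(b) to the maximizing rule and use Jensen's inequality. For the second, keep the network model, let the outcomes be independent fair signs with $\mu\equiv0$, and again use the maximizing rule.

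Choose a grid $\mathcal Y$ of $\lceil\sqrt m\rceil^m\le\log n$ points such that every point of $[-1,1]^m$ is within distance $1$ of it. For $y\in\mathcal Y$ let the rule $\tau_y$ maximize $v_t\cdot y$ over $\mathcal A(O)$. These rules do not depend on $\theta$. If $y^*(O)$ is a grid point nearest to $\bar y$, then $\mathbb E\max_t|v_t\cdot y^*-\bar\psi_t|\le K/\log m$. Consequently

$$
\mathbb E\max_{y}\psi^{\rm full}_{\tau_y}\ge\mathbb E\,\bar\psi_{\tau_{y^*}(O)}\ge\mathbb E\max_{t\in\mathcal A(O)}\bar\psi_t-K/\log m .
$$

Let $\hat t$ be the allocation $\tau_y(O)$ ranked highest by the estimator of order $\lfloor n^{1/8}\rfloor$. The largest error of that estimator over $\mathcal Y$ has expectation at most $K|\mathcal Y|^{1/2}/\log n\le K/\sqrt{\log n}$. The selection loses at most twice this amount. □

## D Proof of Proposition 6

We may assume that $m$, and hence $n$, exceeds a large constant, since otherwise the zero estimator suffices. Expectations include the prior. Fix $H,B,I$ as in Section 5.

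Write $O_S$ for the graph and treatments on a node set $S$, and put $O'=O_{I\cup H}$. For $i\notin I$, let $N_i$ be its set of neighbors in $I$. Put $\pi_1=\pi$, $\pi_0=1-\pi$ and $\kappa(c)=\exp(-\int W(c,\cdot)\,d\nu)$.

For arrays indexed by $d$-tuples $J=(j_1,\dots,j_d)$, set $\langle x,y\rangle=n^{-d}\sum_Jx(J)y(J)$. For a random array put $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. For a random function of $c$, the same notation refers to the norm of $L^2(\nu)$.

Define the *visibility* of a random array by

$$
\operatorname{vis}(Z)=\sup_z\|\langle z,Z\rangle\|_2=\big(\mathbb E\,\|\mathbb E[Z\otimes Z\mid\tau,O]\|_{\rm op}\big)^{1/2},
$$

where $z$ ranges over functions of $(\tau,O)$ with $\|z\|\le1$. This is a seminorm bounded by $\|Z\|_2$. It grows by at most a factor $b$ under a $(\tau,O)$-measurable linear map of norm at most $b$, or under multiplication by any random scalar bounded by $b$. Moreover,

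$$
\mathbb E\,\|\mathbb E[Z\otimes Z'\mid\tau,O]\|_{\rm HS}\le\|Z\|_2\operatorname{vis}(Z'),\tag{D.1}
$$

$$
\operatorname{vis}(Z\otimes Z')^2\le b^3\operatorname{vis}(Z')\quad\text{if }\|Z\|,\|Z'\|\le b .\tag{D.2}
$$

For (D.1), condition on $(\tau,O)$ and let $Q_Zz=\langle z,Z\rangle$. The matrix is $Q_Z^*Q_{Z'}$, whose norm is at most $\|Q_Z\|_{\rm HS}\|Q_{Z'}\|_{\rm op}$. Now apply Cauchy–Schwarz.

For (D.2), take a conditionally independent copy $(\tilde Z,\tilde Z')$. The conditional second moment of $Z\otimes Z'$ has squared Hilbert–Schmidt norm

$$\mathbb E[\langle Z,\tilde Z\rangle^2\langle Z',\tilde Z'\rangle^2\mid\tau,O]\le b^4\|\mathbb E[Z'\otimes Z'\mid\tau,O]\|_{\rm HS}^2 .$$

Take square roots and use (D.1).

### D.1 Stability of the posterior

For this subsection, adjoin a hypothetical node $n+1$ generated by (2.1).

**Lemma 7.** *Let $S\subseteq[n]$ with $|S|\ge n/2$, and let $i\notin S$. Let $Z\in[0,1]$ be a function of $\theta$ and the traits of a set $S_0\subseteq S$ with $|S_0|\le n/4$. Then*

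$$\|\mathbb E[Z\mid O_{S\cup\{i\}}]-\mathbb E[Z\mid O_S]\|_2^2\le Kn^{-1/2}.$$

*The same holds with $\tau$ added to both conditionings.*

*Proof.* Put $S'=S\cup\{i\}$ and $\mathcal L=(Z-\mathbb E[Z\mid O_{S'}])^2$. Let $\iota_j$ indicate that $j$ is untreated and isolated in $S'$, and put $a_\theta=\mathbb E[\iota_i\mid\theta]\ge\eta e^{-2L}$.

Given $\theta$, the mean of $\iota_j$ is $\int\pi_0\kappa^{|S|/n}d\nu+O(1/n)$. For $j\ne j'$, the mean of $\iota_j\iota_{j'}$ is the square of this integral plus $O(1/n)$. So the average of $\iota_j$ over $S'\setminus S_0$ has conditional variance $O(1/n)$. Since $\mathcal L$ is invariant under permutations of $S'\setminus S_0$, exchangeability gives

$$\mathbb E[\mathcal L\,\iota_i/a_\theta]=\mathbb E\mathcal L+O(n^{-1/2}).$$

On $\{\iota_i=1\}$, the variable $\mathbb E[Z\mid O_{S'}]$ equals a function $F(O_S)\in[0,1]$. Also,

$$\mathbb E[\iota_i\mid\theta,C_S,O_S]=\int\pi_0(c)\prod_{j\in S}(1-W(c,C_j)/n)\,d\nu(c).$$

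Given $\theta$, this has mean $a_\theta$ and, by Efron–Stein, variance $O(1/n)$. Hence

$$\mathbb E[\mathcal L\,\iota_i/a_\theta]=\mathbb E(Z-F(O_S))^2+O(n^{-1/2}).$$

It follows that $\mathbb E(Z-\mathbb E[Z\mid O_S])^2\le\mathbb E\mathcal L+Kn^{-1/2}$, and Pythagoras' theorem gives the claim. For the last assertion, apply it to the prior conditioned on $\tau$. □

Fix $1\le d\le n/4$, $s\in\{0,1\}$, and a function $g$ with $|g|\le1$, which may depend on $\theta$. Define

$$
M_g(J)=\int g(c)\,\pi_s(c)\,\kappa(c)\prod_{a=1}^dW(c,C_{j_a})\,d\nu(c).
$$

Let $i\notin S$, and let $N(i)$ be its full neighborhood. For $J\in S^d$ with distinct entries, write $\{J\}$ for the underlying set and put

$$M_g^S(J)=n^d\,\mathbb E\big[g(C_i)1\{T_i=s,\ N(i)\cap S=\{J\}\}\mid\theta,C_S\big].$$

Set $M_g^S(J)=0$ on other tuples. If $S\subseteq[n]$ and $|S|\ge n-4n^{3/8}$, then on $S^d$

$$
\|M_g^S-M_g\|_2\le K^dn^{-1/2}.\tag{D.3}
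$$

Indeed, tuples with repeated entries have total weight at most $d^2/n$. On the others, $M_g^S$ is obtained by replacing $\kappa(c)$ with $\prod_{j\in S\setminus\{J\}}(1-W(c,C_j)/n)$. Taking logarithms shows that these differ by $O(dn^{-1/2})$ in $L^2$.

On $I^d$, put $q=q_{d,s}=M_1$ and $p=p_{d,s}=\mathbb E[q\mid O_I]$. Note that $|M_g|\le q\le L^d$.

**Lemma 8.** $\operatorname{vis}(q-p)^2\le K^dd!\,n^{-1/8}$.

*Proof.* Let $\bar q=\mathbb E[q\mid\tau,O]$, and let $\Sigma$ be the covariance matrix of $q$ given $(\tau,O)$. Let $D$ be the treatment and neighborhood of node $n+1$. For each $J$, Lemma 7 gives

$$
\mathbb E\sum_x\big|\operatorname{Cov}\big(q(J),\mathbb P(D=x\mid\theta,C_{[n]})\mid\tau,O\big)\big|
=\mathbb E\big|\mathbb E[q(J)\mid\tau,O,D]-\bar q(J)\big|\le K^dn^{-1/4}.
$$

Keep only those $x$ with treatment $s$ and $d$ neighbors, and use (D.3). This yields $n^{-d}\sum_{J'}\mathbb E|\Sigma(J,J')|\le K^dd!\,n^{-1/4}$. The entries of $\Sigma$ are bounded by $L^{2d}$, so $\mathbb E\|\Sigma\|_{\rm HS}^2\le K^dd!\,n^{-1/4}$. Therefore $\operatorname{vis}(q-\bar q)^2\le K^dd!\,n^{-1/8}$.

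Next, reveal the last $\lceil n^{3/8}\rceil$ nodes of $I$ one at a time. By the chain rule, some step from $S$ to $S\cup\{i\}$ satisfies $\operatorname{MI}(\tau;O_{S\cup\{i\}}\mid O_S)\le3n^{-1/4}$. Pinsker's inequality and (D.3) give

$$
n^{-d}\sum_{J\in S^d}\mathbb E\big|\mathbb E[q(J)\mid\tau,O_S]-\mathbb E[q(J)\mid O_S]\big|\le K^dd!\,n^{-1/8}.
$$

Since $0\le q\le L^d$, the same bound holds for the squared differences.

Replace $O_S$ by $O$ in the first conditional expectation and by $O_I$ in the second. By Lemma 7 and orthogonality of martingale increments, each changes by at most $K^dn^{3/8-1/2}$ in mean square. Tuples outside $S^d$ have weight $O(dn^{-5/8})$. Thus $\|\bar q-p\|_2^2\le K^dd!\,n^{-1/8}$. □

### D.2 The embedding

Let $w_c=(W(c,C_j))_{j\in I}$ and $(\mathcal Wx)(c)=\langle w_c,x\rangle$. In this subsection and the next, $t\in\{0,1\}$ is a single treatment value. Put $I_t=\{j\in I:T_j=t\}$, and let $\mathcal T_t=W\pi_t$ be the operator $u\mapsto\int W(\cdot,c')\pi_t(c')u(c')\,d\nu(c')$.

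Fix $\delta\in[m^{-1/100},1]$. The kernel $\Gamma=p_{2,0}+p_{2,1}$ is positive semidefinite, with entries in $[0,L^2]$ and trace at most $L^2$. Let $E_t$ be spanned by the eigenvectors of its compression to $\mathbb R^{I_t}$ with eigenvalue at least $\delta$. Let $P$ be the orthogonal projection onto $E=E_0\oplus E_1$. These eigenvectors form an $O_I$-measurable orthonormal basis $\mathcal B$ of $E$. The trace bound and the eigenvector equation give

$$|\mathcal B|\le L^2/\delta,\qquad\|e\|_\infty\le L^2/\delta\quad(e\in\mathcal B).\tag{D.4}$$

**Lemma 9.** *There are $O'$-measurable linear maps $R_t:\mathbb R^I\to E_t$, with $R_t=R_tP$ and $\|R_t\|\le K$, such that every $(\tau,O)$-measurable $z$ with $\|z\|\le1$ satisfies*

$$\|\mathcal WR_tz-\mathcal T_t\mathcal Wz\|_2\le K\sqrt\delta.$$

*Proof.* Put $z'=(1-P)z$. Splitting $z'$ between $I_0$ and $I_1$ gives $\langle z',\Gamma z'\rangle\le2\delta$. Also $\int(\mathcal Wz')^2d\nu\le e^L\langle z'\otimes z',q_{2,0}+q_{2,1}\rangle$. Lemma 8 and $n^{-1/16}\le\delta$ now imply

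$$\|\mathcal W(1-P)z\|_2\le K\sqrt\delta.\tag{D.5}$$

*From $I$ to $H$.* Give $\mathbb R^H$ the inner product with weights $1/m$, and define $(\Lambda x)_h=\sum_{j\in N_h}(Px)_j$. Given $(\theta,C_I,O_I)$, the helpers are i.i.d. and the second moment of $(\Lambda x)_h$ is at most $2L^2\|x\|^2$.

By (D.4), the entries of $\Lambda^*\Lambda$ in the basis $\mathcal B$ have conditional variance at most $K\delta^{-4}/m$. So the event $\mathcal E=\{\|\Lambda\|^2\le2L^2+1\}$ fails with probability at most $K\delta^{-6}/m\le K\delta$.

*From $H$ back to $I$.* Condition on $O'$. Let $\mathcal H$ be the Hilbert space of functions of $(\theta,C_{I\cup H},c)$ with squared norm $\mathbb E[\int(\cdot)^2d\nu(c)\mid O']$. Put $u_j=1\{T_j=t\}W(\cdot,C_j)\in\mathcal H$, and define

$$
S_Iy=\frac1n\sum_{j\in I}y_ju_j,\qquad S_Hy=\frac1m\sum_{h\in H}y_hu_h,\qquad\Sigma_I=S_IS_I^*,\qquad\Sigma_H=S_HS_H^*.
$$

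Then $\|\Sigma_H-\Sigma_I\|_{\rm HS}^2=\sum_{j,j'}b_jb_{j'}\langle u_j,u_{j'}\rangle_{\mathcal H}^2$, where $b=1/m$ on $H$ and $b=-1/n$ on $I$. By exchangeability, $\mathbb E\langle u_j,u_{j'}\rangle_{\mathcal H}^2\in[0,L^4]$ depends only on whether $j=j'$. Hence

$$\mathbb E\|\Sigma_H-\Sigma_I\|_{\rm HS}^2\le L^4\Big(\big(\sum_j b_j\big)^2+\sum_j b_j^2\Big)\le K/m.$$

Set $\lambda=\|\Sigma_H-\Sigma_I\|_{\rm op}+m^{-1/2}$ and $\Xi=S_I^*(\Sigma_I+\lambda)^{-1}S_H$. This map is $O'$-measurable and has range in $\mathbb R^{I_t}$. Since $\Sigma_H\preceq\Sigma_I+\lambda$, we have $\|(\Sigma_I+\lambda)^{-1/2}S_H\|\le1$. Therefore

$$\|\Xi\|\le1,\qquad\|S_H-S_I\Xi\|=\|\lambda(\Sigma_I+\lambda)^{-1}S_H\|\le\sqrt\lambda.$$

*Composition.* Define $R_t=1_{\mathcal E}P\Xi\Lambda$. The complement of $\mathcal E$ contributes at most $K\sqrt\delta$ to the required norm. On $\mathcal E$, compare consecutive members of the list

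$$
\mathcal WP\Xi\Lambda z,\qquad S_I\Xi\Lambda z,\qquad S_H\Lambda z,\qquad\mathcal T_t\mathcal WPz,\qquad\mathcal T_t\mathcal Wz .
$$

Since $S_I\Xi=\mathcal W\Xi$, the first and last differences are controlled by (D.5). Each middle difference has the form $\mathcal DPz$ for a random linear map $\mathcal D$, and $\int(\mathcal DPz)^2d\nu\le\sum_{e\in\mathcal B}\int(\mathcal De)^2d\nu$.

For the second difference, this sum has expectation on $\mathcal E$ at most $K\delta^{-1}\mathbb E\lambda\le K\delta^{-1}m^{-1/2}$. For the third, given $(\theta,C_I,O_I)$, the function $S_H\Lambda e$ is an average of $m$ i.i.d. terms with mean $\mathcal T_t\mathcal We$ and second moment at most $K$. The sum therefore has expectation at most $K\delta^{-1}/m$. Both bounds are at most $K\delta$. □

### D.3 Transport between treatment patterns

Let $t_1,\dots,t_d$ consist of $k$ ones and $d-k$ zeros. Let $\ell\ge1$ be an integer.

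**Lemma 10.** *There is an $O'$-measurable linear map $\mathcal U$ from arrays on $I^d$ to symmetric elements of $E^{\otimes d}$, with $\mathcal U=\mathcal UP^{\otimes d}$ and $\|\mathcal U\|\le K^{\ell d}$, that uses only the entries in $I_{t_1}\times\dots\times I_{t_d}$. For each $g$ we can write $M_g-\mathcal UM_g=\Delta+Z$, where*

$$
\|\Delta\|_2\le K^d/\ell+K^{\ell d}n^{-1/2},\qquad\|Z\|\le K^{\ell d},\qquad\operatorname{vis}(Z)\le K^{\ell d}\delta^{1/4}.
$$

*Proof.* Define

$$\phi(x)=1-\frac{\sin((2\ell+1)\arcsin(x/L))}{(2\ell+1)x/L}.$$

By the Chebyshev recurrence, $\phi$ is a polynomial of degree $2\ell$ whose coefficients have absolute sum at most $K^\ell$. It satisfies $\phi(0)=0$. On $[-L,L]$ we have $|\phi|\le2$ and $|x(1-\phi(x))|\le L/\ell$. Put

$$U_t=\phi(R_t),\qquad\mathcal U=\operatorname{Sym}\circ(U_{t_1}^*\otimes\dots\otimes U_{t_d}^*),$$

where $\operatorname{Sym}$ averages over permutations of the coordinates. The structural claims follow from $\phi(0)=0$ and Lemma 9.

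Let $V_t$ be the kernel of $\phi(\mathcal T_t)W$. It is symmetric and bounded by $K^\ell$. The operator $Q=\pi_t^{1/2}W\pi_t^{1/2}$ is self-adjoint with norm at most $L$, and

$$\phi(\mathcal T_t)=\pi_t^{-1/2}\phi(Q)\pi_t^{1/2},\qquad W-V_t=\pi_t^{-1/2}(1-\phi(Q))\,Q\,\pi_t^{-1/2}.$$

Consequently

$$
\sup_c\|V_t(c,\cdot)\|_{L^2(\nu)}\le2L/\sqrt\eta,\qquad\|W-V_t\|_{\rm op}\le L/(\eta\ell).\tag{D.6}
$$

Put $v_c^t=(V_t(c,C_j))_{j\in I}$ and $M'=\int g\pi_s\kappa\;v_c^{t_1}\otimes\dots\otimes v_c^{t_d}\,d\nu(c)$. Define $\Delta=\operatorname{Sym}(M_g-M')$ and $Z=\operatorname{Sym}M'-\mathcal UM_g$. Clearly $\|Z\|\le K^{\ell d}$.

To bound $\Delta$, replace the factors $W$ by $V_{t_a}$ one at a time. Each difference is $W-V_{t_a}$ applied, in the variable $c$, to the product of $g\pi_s\kappa$ and the other factors. By (D.6), its norm in $L^2(\nu^d)$ is at most $K^d/\ell$. Given $\theta$, distinct nodes have i.i.d. traits, so this bounds the contribution of tuples with distinct entries. The other tuples contribute at most $K^{\ell d}n^{-1/2}$.

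To bound the visibility of $Z$, use Lemma 9 and the identity

$$\mathcal WR_t^j-\mathcal T_t^j\mathcal W=\sum_{i<j}\mathcal T_t^{j-1-i}(\mathcal WR_t-\mathcal T_t\mathcal W)R_t^i.$$

They give $\operatorname{vis}(U_t^*w_c-v_c^t)\le K^\ell\sqrt\delta$, where $c$ is a fresh draw from $\nu$. Telescope the tensor products and apply (D.2) to each term. Integrating out $c$ and symmetrizing do not increase visibility. Hence $\operatorname{vis}(Z)\le K^{\ell d}\delta^{1/4}$. □

### D.4 The estimator and its error

Let $d_{\max}=\lceil\log\log m\rceil$. For $1\le d\le d_{\max}$, $0\le k\le d$ and $s\in\{0,1\}$, take

$$\delta=m^{-1/(100d)},\qquad\ell=\lfloor a\log m/d^2\rfloor,$$

where the constant $a>0$ is chosen below. Write $\lesssim$ for inequality up to a factor $K^{\ell d}$, with $K$ independent of $a$. For large $m$ we have $\ell\ge d$, so $d!\lesssim1$.

Put $M=M_{\mu_{d,k}}$ and $\rho=1\{p\ge\ell^{-2}\}/p$, with $\rho=0$ where $p=0$. On tuples with distinct entries define

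$$
\tilde M(J)=\frac{n^d}m\sum_{h\in H}Y_h(d,k)\,1\{T_h=s,\ N_h=\{J\}\},
$$

and set $\tilde M=0$ elsewhere. For $i\in B$ with $T_i=s$ and $|N_i|=d$, let $\hat\mu_i^B(k)=(\rho\,\mathcal U\tilde M)(N_i)$. This is well defined by symmetry. For other degrees, or $k>|N_i|$, put $\hat\mu_i^B(k)=0$.

Let $\Omega$ be the event that no edge has both ends in $B\cup H$. For an allocation $t$, set

$$
\hat\psi_t^B=\frac{1_\Omega}m\Big(\sum_{i\in B}\hat\mu_i^B(k_i(t))+\sum_{h\in H}Y_h1\{N_h=\emptyset\}\Big),\qquad
\psi_t^B=\frac1m\sum_{i\in B}\mu_{d_i,k_i(t)}(C_i).
$$

The map $\mathcal U$ reads only tuples with $k$ treated entries. On $\Omega$, every $Y_h(d,k)$ that it uses is therefore observed.

Averaging $\hat\psi^B$ over all choices of $B$ gives a weighting estimator of order $m$. The bounds on $\rho$ and $\mathcal U$ bound its weights independently of $\Pi$. The average of $\psi_t^B$ is within $2m/n$ of $\psi_t^{\rm full}$. It suffices to show that $\|\hat\psi_{\tau(O)}^B-\psi_{\tau(O)}^B\|_2\le K/\log m$.

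Three parts of this error are immediate.

- The event $\Omega^c$ contributes at most $(2Lm^2/n)^{1/2}$.
- Degrees above $d_{\max}$ contribute at most $(L^{d_{\max}}/d_{\max}!)^{1/2}\le K/\log m$.
- Degree zero contributes $O(m^{-1/2})$. Given $(\theta,C_I)$, it is a difference of two i.i.d. averages with the same mean.

Now fix $(d,k,s)$. Let $O^\circ$ be $O$ with the edges inside $B\cup H$ deleted, so that $O^\circ=O$ on $\Omega$. Put $x_i=1\{\sum_{j\in N_i}\tau(O^\circ)_j=k\}$. We must bound the $L^2$ norm of

$$
\frac1m\sum_{i\in B}x_i\,1\{T_i=s,\ |N_i|=d\}\,\big(\mu_{d,k}(C_i)-(\rho\,\mathcal U\tilde M)(N_i)\big).\tag{D.7}
$$

*Sampling error.* Given $(\theta,C_I,O_I)$, the array $\tilde M$ has mean $M^I$. For each tensor $e$ in the product basis of $E^{\otimes d}$, the variable $\langle e,\tilde M\rangle$ is an average of $m$ i.i.d. terms. Cauchy–Schwarz over the orderings of $N_h$ bounds their second moment by $2d!L^d$. Thus (D.3) and (D.4) give

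$$\|\mathcal U\tilde M-\mathcal UM\|_2\lesssim(\delta^{-d}/m)^{1/2}+n^{-1/2}\lesssim\delta.$$

Given $\theta$ and all variables on $I\cup H$, each $d$-set equals $N_i$ with probability at most $(L/n)^d$. Since $\rho\le\ell^2$, replacing $\tilde M$ by $M$ changes (D.7) by $\lesssim\delta$ in $L^2$.

*The residual array.* After this replacement, write (D.7) as $m^{-1}\sum_{i\in B}x_ir_i$, and put $F=\rho\,\mathcal UM$. We have $\|F\|\lesssim1$, so $\mathbb Er_i^2\lesssim1$.

Given $\mathcal F=\sigma(\theta,\tau,C_{I\cup H},O')$, the triples $(C_i,T_i,N_i)$, $i\in B$, are i.i.d. For $J$ with distinct entries,

$$n^d\,\mathbb E[r_i1\{N_i=\{J\}\}\mid\mathcal F]=X(J),\qquad X:=M^I-M_1^IF.$$

The array $X$ vanishes on other tuples. With $\Delta$ and $Z$ from Lemma 10, we have $X=\Delta'+Z'$, where

$$
\begin{aligned}
\Delta'&=1\{p<\ell^{-2}\}M+1\{p\ge\ell^{-2}\}\Delta+(M^I-M)-(M_1^I-q)F,\\
Z'&=1\{p\ge\ell^{-2}\}Z-(q-p)F .
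\end{aligned}
$$

Since $M^2\le L^dq$ and $\mathbb E[q\mid O_I]=p$, the first term of $\Delta'$ has $\|\cdot\|_2$ norm at most $L^{d/2}/\ell$.

Expand $F=\sum_e\beta_e\,\rho e$ over the product basis, where $|\beta_e|\lesssim1$. By (D.4), there are $\lesssim\delta^{-d}$ terms, and each multiplier $\rho e$ is $O_I$-measurable with supremum norm $\lesssim\delta^{-d}$. Hence $\|F\|_\infty\lesssim m^{1/50}$, and Lemma 8 gives $\operatorname{vis}((q-p)F)\lesssim m^{1/50}n^{-1/16}\le\delta$. Together with (D.3), this yields

$$
\|\Delta'\|_2\le K^d/\ell+K^{\ell d}\delta,\qquad\|Z'\|\lesssim1,\qquad\operatorname{vis}(Z')\lesssim\delta^{1/4}.\tag{D.8}
$$

*Dependence on the rule.* Fix distinct $i,i'\in B$. Let $\xi(J,J')$ be the value of $x_ix_{i'}$ when $(s,\{J\})$ and $(s,\{J'\})$ are substituted for $(T_i,N_i)$ and $(T_{i'},N_{i'})$. This array depends only on $\tau$, $O'$ and the pairs $(T_b,N_b)$ of the other targets. In particular it is $(\tau,O)$-measurable, and $\|\xi\|\le1$.

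Conditioning on $\mathcal F$ and those other pairs gives

$$
\mathbb E[x_ix_{i'}r_ir_{i'}]=\frac{\mathbb E\langle\xi,X\otimes X\rangle}{(d!)^2}\le\frac{\mathbb E\,\|\mathbb E[X\otimes X\mid\tau,O]\|_{\rm HS}}{(d!)^2}.
$$

By (D.1), the last numerator is at most $\|\Delta'\|_2^2+(2\|\Delta'\|_2+\|Z'\|_2)\operatorname{vis}(Z')$. The terms with $i=i'$ contribute $\lesssim1/m$ to the second moment of the average. By (D.8), the $L^2$ norm of (D.7) is therefore at most

$$\frac{K^d}{d!\,\ell}+K^{\ell d}\delta^{1/8}.$$

Choose $a$ so small that $K^{\ell d}\le m^{1/(1600d)}$. The second term is then at most $m^{-1/(1600d)}$. Summing over $(d,k,s)$ gives

$$
\sum_{d=1}^{d_{\max}}2(d+1)\Big(\frac{K^dd^2}{d!\,\log m}+m^{-1/(1600d)}\Big)\le\frac K{\log m}.
$$

This completes the proof. □

## References

[AGSV20] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.

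[Ana26] A. Ananth. Optimal treatment assignment rules on networked populations. arXiv:2610.32735.

[Aue22] E. Auerbach. Identification and estimation of a partially linear regression model using network data. *Econometrica*, 2022.

[CKPZ18] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.

[Cla26] D. Clark. Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197.

[CP24] J. H. Chang, S. Paul. Embedding network autoregression for time series analysis and causal peer effect inference. arXiv:2406.05944.

[CV22] I. Cristali, V. Veitch. Using embeddings for causal estimation of peer influence in social networks. arXiv:2205.08033.

[Don94] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[EHN96] H. Engl, M. Hanke, A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

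[ETT24] N. Egami, E. Tchetgen Tchetgen. Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *JRSS B*, 2024.

[Fan53] K. Fan. Minimax theorems. *PNAS*, 1953.

[HL26] A. Hayes, K. Levin. Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

[JM21] I. Johnsson, H. R. Moon. Estimation of peer effects in endogenous social networks: control function approach. *Rev. Econ. Stat.*, 2021.

[Liu26] L. Liu. Identification and estimation of treatment effects from network data with confounded social links. arXiv:2610.14527.

[MGT18] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

[MS23] E. McFowland III, C. Shalizi. Estimating causal peer influence in homophilous social networks by inferring latent locations. *JASA*, 2023.

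[San22] A. Sánchez-Becerra. The network propensity score: spillovers, homophily, and selection into treatment. arXiv:2209.14391.

[ST11] C. Shalizi, A. Thomas. Homophily and contagion are generically confounded in observational social network studies. *Sociol. Methods Res.*, 2011.

[Sta25] V. Starck. Improving control over unobservables with network data. arXiv:2511.00612.

[Viv25] D. Viviano. Policy targeting under network interference. *Rev. Econ. Stud.*, 2025.

[WS01] C. Williams, M. Seeger. Using the Nyström method to speed up kernel machines. *NIPS 13*, 2001.

[Zel26] A. Zeleneev. Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.
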